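# Bhattacharyya bounds and Gaussian reduction in high-dimensional sparse heteroscedastic linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study efficient estimation in a linear model with $N$ observations, $n\ge N$ predictors and $s$ nonzero coefficients. The errors are Gaussian. Their variance is a known smooth quasi-convex function of the mean, bounded away from zero and infinity. The design is sub-Gaussian with a known distribution. Wang and Loh asked what the efficiency bound is in such models.

Our first goal is to show that the answer involves the whole sequence of Bhattacharyya bounds. If $s\log n=o(N^{k/(k+1)})$, a one-step estimator attains a covariance matrix built from the $k$th bound. If also $s^{2/k}\log n\gg N^{(k-1)/k}$, $s\ge2$ and $n\ge s^{2+\delta}$, there are designs on which this is the exact local minimax bound. In particular, for such $n$, the second Bhattacharyya bound replaces the Cramér–Rao bound in the worst case when $N^{1/2}\ll s\log n\ll N^{2/3}$.

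Our second goal is to treat all $n$ coefficients together. For every design in our class, and $s\log n=o(N^{k/(k+1)})$, we show that some randomized estimator is asymptotically Gaussian in total variation on $\mathbb R^n$, with the same covariance up to a factor $1+o(1)$. Hence every procedure for the Gaussian shift model transfers to regression whenever $s\log n\le N^{1-\delta}$. The transfer is local in general, and global when the variance is constant.

## 1 Introduction

When the spread of a response changes with its mean, the sizes of the residuals carry information about the regression coefficients. Weighted least squares does not use this information. For Gaussian errors and a fixed number of predictors, Jobson and Fuller [20] showed how to use it and reach the Cramér–Rao bound. Carroll and Ruppert [9] observed that the gain is fragile, because a small error in the variance function biases the likelihood estimator. We show that in high dimensions a correctly specified model can produce errors of this kind by itself, and we calculate how much of the gain survives.

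**Problem setup.** We observe $N$ independent copies $(X_i,y_i)$ of a pair $(X,y)\in\mathbb R^n\times\mathbb R$ with

$$y\mid X\sim N\big(X^T\beta^*,\,g(X^T\beta^*)\big),\qquad \|\beta^*\|_0\le s, \tag{1}$$

where $g$ is known. Wang and Loh [27] studied a class of models containing (1). They proved that the Lasso is consistent. They also built a one-step estimator whose coordinates are asymptotically normal with the weighted least squares covariance

$$\Theta^*=\big(\mathbb E[XX^T/g(X^T\beta^*)]\big)^{-1},$$

assuming, among other conditions, that $s^2(\log n)^2=o(\sqrt N)$. They noted that the Jobson–Fuller variance is smaller. They left open what the efficiency bound is, and what efficiency should mean when $n$ exceeds $N$.

**Our contributions.** We address two questions. Throughout, $g$ is smooth, quasi-convex and bounded away from zero and infinity, and $X$ is sub-Gaussian with a known law and a well-conditioned covariance.

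(a) *What is the smallest attainable variance?* In Section 2 we define information matrices $\mathcal I_k$ from the Bhattacharyya bounds [3] of the family $N(t,g(t))$. They satisfy
$$\mathcal I_1^{-1}\preceq \mathcal I_2^{-1}\preceq\cdots\preceq\Theta^*,$$
and $\mathcal I_1$ is the Fisher information. Theorem 1 attains $\mathcal I_k^{-1}$ for every design when $s\log n=o(N^{k/(k+1)})$. Theorem 2 gives designs on which $\mathcal I_k^{-1}$ is optimal, if also $s^{2/k}\log n\gg N^{(k-1)/k}$, $s\ge2$ and $n\ge s^{2+\delta}$. For $k=2$ this covers polynomial dimensions. For $k\ge3$ it requires $\log n$ to grow like a power of $N$.

(b) *Does this matrix describe the whole estimator?* Theorem 3 shows that, under the conditions of Theorem 1, a randomized estimator is asymptotically Gaussian in total variation, jointly in all $n$ coordinates. The predictors may be discrete and dependent. Every risk bound for a bounded loss in the Gaussian shift model therefore transfers locally to regression (Corollary 1). Theorem 4 gives the converse for $k=1$ on balls of radius $N^{-1/4-\delta}$, again for every design.

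The mechanism behind (a) is as follows. Coefficients much smaller than $\sqrt{\log n/N}$ cannot be located. Together they act as a random effect on the mean, whose $j$th cumulant can be nearly as large as $s(\log n/N)^{j/2}$. Once this exceeds $N^{-1/2}$, the cumulant becomes a nuisance parameter. Its score is the $j$th derivative of the response density divided by that density. For constant $g$ these scores are Hermite polynomials, which are orthogonal to the ordinary score and cost nothing. For nonconstant $g$ they are generally not orthogonal to it.

**Related work.** One-step corrections of the Lasso were developed in [24, 29]. Janková and van de Geer [17] proved Cramér–Rao type bounds under sparsity below $\sqrt N$. Above that level, Cai and Guo [8] showed that root-$N$ confidence intervals are generally impossible with an unknown design distribution. This is why we take the distribution to be known. For homoscedastic errors and a known Gaussian design, the usual variance remains attainable at higher sparsity [2, 18]. The recent papers [1, 11] concern rates of convergence under other kinds of heteroscedasticity.

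Projection on Bhattacharyya scores is an established way to reduce bias; see Waterman and Lindsay [28] and Bonhomme et al. [5]. Mackey et al. [21] showed that orthogonality of order $k$ tolerates nuisance errors of size $o(N^{-1/(2k+2)})$. Theorem 1 applies these ideas. Theorem 2 shows that the resulting increase in variance cannot be avoided. Its second-moment calculation follows the method used for sparse detection in [16].

High-dimensional central limit theorems usually cover restricted classes of sets, such as rectangles [10]. Gaussian approximations of entire experiments are known for nonparametric regression under smoothness conditions [6, 13, 19]. For designs with independent entries, Ndaoud and Tsybakov [22] used debiasing to reduce variable selection to a sequence problem. We know of no reduction in total variation for general sub-Gaussian designs with $n\ge N$, even for constant $g$.

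Our reduction rests on van Handel's comparison theorem [26] and on a coupling of Hua, Song and Tudose [15]. It also uses the martingale embedding method of Eldan, Mikulincer and Zhai [12]. Related convex-order comparisons for sums appear in [30], and central limit theorems in $\chi^2$ divergence appear in [4].

**Notation.** We write $p_t$ for the density of $N(t,g(t))$ and $P_\beta$ for the law of $(X,y)$ with coefficient $\beta$. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$, the standard normal distribution function is $\Phi$, and TV is total variation distance. A centered vector $V$ is $K$-sub-Gaussian if $\mathbb Ee^{u^TV}\le e^{K^2\|u\|_2^2/2}$ for all $u$. We write $a_N\gg b_N$ if $a_N/b_N\to\infty$. Unless stated otherwise, the constants $c,C$ depend only on $k$, $g$ and the constants in Assumption 2.

## 2 Efficiency bounds under heteroscedasticity

Fix an integer $k\ge1$. Limits are taken as $N\to\infty$. The quantities $s$ and $n$ and the law of $X$ may depend on $N$.

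**Assumption 1.** We have $\|\beta^*\|_0\le s$, $s\ge1$ and $n\ge N$.

**Assumption 2.** The vector $X$ is $\sigma_x$-sub-Gaussian and $\Sigma_x=\mathbb EXX^T\succeq c_{\min}I_n$, for fixed positive constants $\sigma_x$ and $c_{\min}$. The law of $X$ is known.

**Assumption 3.** The function $g$ is fixed, satisfies $0<L_1\le g\le L_2<\infty$, and has $k+1$ bounded continuous derivatives. It is quasi-convex, meaning that its sublevel sets are intervals.

Quasi-convexity holds if $g$ is monotone or is a nondecreasing function of $|t|$. We use it only to keep the scores below linearly independent.

Define the Bhattacharyya scores $S_j(t,y)=\partial_t^jp_t(y)/p_t(y)$. Let

$$\psi_k(t,\cdot)=S_1(t,\cdot)+\sum_{j=2}^kc_j(t)S_j(t,\cdot)$$

be the residual from projecting $S_1$ on the span of $S_2,\dots,S_k$ in $L^2(p_t)$. Set

$$J_k(t)=\int\psi_k(t,y)^2p_t(y)\,dy,\qquad \mathcal I_k(\beta)=\mathbb E\big[J_k(X^T\beta)XX^T\big].$$

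The number $1/J_k(t)$ is Bhattacharyya's $k$th lower bound for the variance of an unbiased estimator of $t$ based on one draw from $p_t$.

**Proposition 1.** *Suppose that Assumption 3 holds.*

*(a) We have $\frac1g+\frac{g'^2}{2g^2}=J_1\ge J_2\ge\dots\ge J_k\ge\frac1g$. The last inequality is strict wherever $g'\ne0$.*

*(b) If $k\ge2$, then, with $w=12g'^2/g+3g'^4/g^2$,*
$$J_2=\frac1g+\frac{g'^2}{2g^2}\cdot\frac{w}{w+(2+g'')^2}.$$

*(c) Suppose that Assumption 3 holds for every $k$, that $g$ is analytic and not algebraic, and that $g'(t)\ne0$. Then the sequence $J_k(t)$ has infinitely many strict decreases.*

For example, $g=2+\tanh$ satisfies the conditions of (c). At $t=0$ it gives $1/J_1=1.6$ and $1/J_2\approx1.73$, whereas weighted least squares corresponds to $g=2$.

---

**Algorithm 1** One-step estimator of order $k$

*Input:* the data, the function $g$, the law of $X$, and an integer $N_0<N$.

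1. Compute the Lasso on the first $N_0$ observations, with $\lambda=9\sigma_x\sqrt{L_2\log n/N_0}$:
$$\hat\beta\in\operatorname*{argmin}_\beta\ \frac1{2N_0}\sum_{i\le N_0}(y_i-X_i^T\beta)^2+\lambda\|\beta\|_1.$$
2. Return
$$\tilde\beta=\hat\beta+\mathcal I_k(\hat\beta)^{-1}\frac1{N-N_0}\sum_{i>N_0}X_i\,\psi_k(X_i^T\hat\beta,y_i).$$

---

**Theorem 1.** *Suppose that Assumptions 1–3 hold and*
$$s\log n=o\big(N^{k/(k+1)}\big). \tag{2}$$
*Choose $N_0=o(N)$ with $s\log n/N_0=o(N^{-1/(k+1)})$. Then, uniformly over $s$-sparse $\beta^*$, nonzero $a\in\mathbb R^n$ and $x\in\mathbb R$,*
$$\mathbb P\left(\frac{\sqrt N\,a^T(\tilde\beta-\beta^*)}{\sqrt{a^T\mathcal I_k(\beta^*)^{-1}a}}\le x\right)\to\Phi(x).$$
*The same holds with $\mathcal I_k(\hat\beta)$ in the denominator.*

The proof is in Section 5.1. We next show that this variance cannot be improved in general. Vectors in $\mathbb R^d$ are regarded as vectors in $\mathbb R^n$ by appending zeros.

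**Theorem 2.** *Fix $k\ge2$, $\delta>0$, and a bounded centered random vector $Z\in\mathbb R^d$ with nonsingular covariance. Suppose that $s>d$, that $n\ge\max(N,s^{2+\delta})$, that (2) holds, and that*
$$s^{2/k}\log n\gg N^{(k-1)/k}. \tag{3}$$
*Then there are designs $X=(Z,H)$ satisfying Assumption 2, with $\mathbb E[H\mid Z]=0$, for which the following holds.*

*Let $g$ satisfy Assumption 3, and fix $\beta_0,a\in\mathbb R^d$ with $a\neq0$. Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Put*
$$\mathcal B_N=\big\{\beta:\|\beta\|_0\le s,\ \|\beta-\beta_0\|_2\le\sqrt{s\log n/N}\big\}.$$
*Then*
$$\lim_{N\to\infty}\ \inf_T\sup_{\beta\in\mathcal B_N}\mathbb E_\beta\,\ell\big(\sqrt N(T-a^T\beta)\big)=\mathbb E\,\ell\Big(\xi\sqrt{a^T\mathcal I_k(\beta_0)^{-1}a}\Big),$$
*where $\xi\sim N(0,1)$ and the infimum is over all estimators.*

The proof is in Section 5.2. The right side does not depend on $N$, since $\mathcal I_k(\beta_0)$ is block diagonal with first block $\mathbb E[J_k(Z^T\beta_0)ZZ^T]$.

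**Remark 1.** For $k=2$, conditions (2) and (3) read $N^{1/2}\ll s\log n\ll N^{2/3}$. Suppose that $g'(2+g'')$ is almost surely nonzero at $Z^T\beta_0$. By Proposition 1, the optimal variance then lies strictly between the Jobson–Fuller variance and the weighted least squares variance. For every $k$, conditions (2) and (3) hold when $s$ is fixed and $\log n=N^\alpha$ with $\frac{k-1}k<\alpha<\frac k{k+1}$. So no better variance can be guaranteed from a bound on $s\log n$ alone.

**Remark 2.** In these designs, the coordinates of $H$ are independent given $Z$. Each takes $k+1$ values, with conditional probabilities $1/(k+1)+o(1)$. The design does not depend on $g$, $\beta_0$, $a$ or $\ell$.

## 3 Reduction to a Gaussian model

Theorem 1 treats one linear functional at a time. Support recovery, multiple testing and the estimation of nonlinear functionals depend on the joint law of all coordinates. The next theorem controls that law.

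**Theorem 3.** *Suppose that Assumptions 1–3 and (2) hold. There are a preliminary estimator $\hat\beta$, a randomized estimator $\bar\beta$ and constants $\kappa_N\to1$ with the following properties. Let $\widehat\Omega=\kappa_N\mathcal I_k(\hat\beta)^{-1}$. Uniformly over $s$-sparse $\beta^*$, we have $\|\widehat\Omega-\mathcal I_k(\beta^*)^{-1}\|_{op}\to0$ in probability, and*
$$\mathbb E\,\mathrm{TV}\Big(\mathcal L(\bar\beta\mid\hat\beta),\ N(\beta^*,\widehat\Omega/N)\Big)\to0.$$
*In particular, with the supremum taken over all Borel sets $A\subseteq\mathbb R^n$,*
$$\sup_A\Big|\mathbb P\big(\sqrt N\,\widehat\Omega^{-1/2}(\bar\beta-\beta^*)\in A\big)-\gamma(A)\Big|\to0.$$

**Corollary 1.** *Under the same conditions, let $\mathcal B_N$ be a set of $s$-sparse vectors within Euclidean distance $o(1)$ of a given point $\beta_0$, which may depend on $N$. There are constants $\kappa_N'\to1$ and a randomized statistic $T$ such that*
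$$\sup_{\beta\in\mathcal B_N}\mathrm{TV}\Big(\mathcal L_\beta(T),\ N\big(\beta,\kappa_N'\mathcal I_k(\beta_0)^{-1}/N\big)\Big)\to0.$$
*If $g\equiv\sigma^2$ and $s\log n\le N^{1-\delta}$ for a fixed $\delta>0$, this holds over all $s$-sparse vectors, with covariance $\kappa_N'\sigma^2\Sigma_x^{-1}/N$.*

Both results are proved in Section 5.3. Any decision rule for the Gaussian model can be applied to $T$. For every loss with values in $[0,1]$, its risk changes by at most the total variation distance above.

For $k=1$ the reduction can be reversed. The proof is in Section 5.4.

**Theorem 4.** *Suppose that Assumptions 2 and 3 hold with $k=1$, and fix $\delta\in(0,1/4)$. There are constants $\kappa_N''\to1$ with the following property. For every $\beta_0\in\mathbb R^n$, some Markov kernel maps $N(\beta,\kappa_N''\mathcal I_1(\beta_0)^{-1}/N)$ to within total variation $o(1)$ of $P_\beta^{\otimes N}$, uniformly over $\|\beta-\beta_0\|_2\le N^{-1/4-\delta}$. The error bound does not depend on $n$ or $\beta_0$.*

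**Remark 3.** If $s\log n=o(N^{1/2-2\delta})$, the Lasso localizes $\beta^*$ to a ball of this radius. Restrict the parameter to the $s$-sparse vectors in such a ball. By Corollary 1 and Theorem 4, the regression experiment then lies between two Gaussian experiments with covariances $(1+o(1))\mathcal I_1(\beta_0)^{-1}/N$. In this sense, at such sparsity, the Jobson–Fuller matrix is the efficiency bound for every design and every bounded loss.

## 4 Discussion

Three questions remain. First, when $n$ is polynomial in $N$ and $s\log n\gtrsim N^{2/3}$, Theorems 1 and 3 still apply with a suitable $k$ as long as $s\log n\le N^{1-\delta}$, but we have no matching lower bound. Second, Theorem 2 is a worst-case statement over designs, and a particular design may allow a smaller variance. Third, the randomization in Theorem 3 comes from an existence theorem. Algorithm 1 is explicit, but we do not know whether $\bar\beta$ can be computed in polynomial time.

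## 5 Proofs of main results

Proposition 1 and the lemmas of this section are proved in Appendix A.

### 5.1 Proof of Theorem 1

**Lemma 1.** *Suppose that Assumption 3 holds, and write $z=(y-t)/\sqrt{g(t)}$. The following hold uniformly in $t$.*

*(a) For $j\le k+1$, $S_j$ is a polynomial in $z$ of degree at most $2j$ with bounded coefficients. Its degree equals $2j$ if $g'(t)\ne0$.*

*(b) The scores $S_1,\dots,S_k$ are linearly independent. The functions $c_j$ and $J_k$ are bounded and Lipschitz.*

*(c) If $|v|\le1$, then $|\log(p_{t+v}/p_t)|\le C|v|(1+z^2)$. For each $m\ge1$ there are $v_m,C_m>0$ such that, for $|v|\le v_m$ and $0\le l\le k$,*
$$\Big\|\frac{p_{t+v}}{p_t}-\sum_{j=0}^l\frac{v^j}{j!}S_j\Big\|_{L^m(p_t)}\le C_m|v|^{l+1},\qquad\Big\|\frac{p_t}{p_{t+v}}\Big\|_{L^m(p_t)}\le C_m.$$

By Proposition 1(a), $cI_n\preceq\mathcal I_k(b)\preceq CI_n$ for every $b\in\mathbb R^n$. Define
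$$V_b(X,y)=\mathcal I_k(b)^{-1/2}X\,\psi_k(X^Tb,y).$$

**Lemma 2.** *Suppose that Assumptions 2 and 3 hold, and let $\|\beta-b\|_2\le r\le1$. Under $P_\beta$,*
$$\|\mathbb EV_b-\mathcal I_k(b)^{1/2}(\beta-b)\|_2\le Cr^{k+1},\qquad\|\operatorname{Cov}V_b-I_n\|_{op}\le Cr,$$
*and $\mathbb E(u^TV_b)^4\le C$ for unit vectors $u$. Moreover, $\|\mathcal I_k(b)-\mathcal I_k(\beta)\|_{op}\le Cr$.*

Theorem 1 of [27] states that, if $N_0\ge Cs\log n$, the Lasso in Algorithm 1 satisfies $\|\hat\beta-\beta^*\|_2\le6\lambda\sqrt s/c_{\min}$ with probability at least $1-Cn^{-c}$. Thus, with probability tending to one,

$$\|\hat\beta-\beta^*\|_2\le r:=C\sqrt{s\log n/N_0},\qquad\text{where }\sqrt N\,r^{k+1}\to0. \tag{4}$$

Condition on a value $\hat\beta=b$ satisfying (4). Let $\bar V$ be the average of $V_b$ over the remaining observations. Then
$$\tilde\beta-\beta^*=\mathcal I_k(b)^{-1/2}\big(\bar V-\mathcal I_k(b)^{1/2}(\beta^*-b)\big).$$
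Project the expression in parentheses on the unit vector parallel to $\mathcal I_k(b)^{-1/2}a$. By Lemma 2, the projection has mean $o(N^{-1/2})$. Its summands have variance $1+O(r)$ and bounded fourth moments. The Berry–Esseen theorem gives the claim with $\mathcal I_k(\hat\beta)$ in the denominator. The last bound in Lemma 2 lets us replace this matrix by $\mathcal I_k(\beta^*)$. ∎

### 5.2 Proof of Theorem 2

The upper bound follows from Theorem 1 and the last bound in Lemma 2. We prove the lower bound in three steps. Constants may depend on the objects held fixed.

#### 5.2.1 Step 1: the design

Let $s_0=s-d$, so that $s_0\ge s/(d+1)$. By (3), we can choose $\alpha\ge N^{-1/2}$ with
$$N\alpha^2=o(\log n),\qquad\sqrt N\,s_0\alpha^k\to\infty.$$
In this proof put $r=\alpha\sqrt{s_0}$. Then $r^2=o(s\log n/N)$, so (2) gives $\sqrt N\,r^{k+1}\to0$.

Let $\nu_0$ be uniform on $k+1$ distinct points, with mean zero, variance one and cumulants $\varkappa_j$. Enumerate the maps $\phi=(\phi_2,\dots,\phi_k)$ whose components are polynomials on $\mathbb R^d$ with rational coefficients. For each $\phi$, let $\nu_\phi(\cdot\mid Z)$ be the measure on the same $k+1$ points with mass one, mean zero and cumulants

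$$\varkappa_j+\frac{j!\,\phi_j(Z)}{\sqrt N\,s_0\alpha^j},\qquad2\le j\le k. \tag{5}$$

The moments are polynomials in the cumulants. They determine the weights through an invertible Vandermonde system. For fixed $\phi$, the weights tend to $1/(k+1)$ uniformly in $Z$. Choose $m_N\to\infty$, with $m_N\le\log n$, so slowly that this convergence is uniform over the first $m_N$ maps. Their measures are then probability measures for large $N$.

Assign a group of coordinates of $H$ to each of these maps. A group consists of $s_0$ cells, each containing $n_1=\lfloor(n-d)/(m_Ns_0)\rfloor$ coordinates. Given $Z$, all coordinates of $H$ are independent. Those in the group of $\phi$ have law $\nu_\phi(\cdot\mid Z)$, and any left over have law $\nu_0$.

The coordinates of $H$ are bounded and conditionally centered, with variances $1+o(1)$. Hence Assumption 2 holds. Since $n\ge s^{2+\delta}$, we also have $n_1/s_0\ge n^c$ for large $N$.

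#### 5.2.2 Step 2: the small coefficients act as a random effect

Fix $h\in\mathbb R^d\setminus\{0\}$, a map $\phi$ and a rational number $\tau$. For large $N$, the map $\tau\phi$ has a group. Define a prior as follows:

- The first $d$ coefficients are $\beta_0+\tau h/\sqrt N$.
- One coordinate is selected uniformly and independently from each cell in the group of $\tau\phi$. It receives the coefficient $\alpha$.
- All other coefficients are zero.

This prior is supported in $\mathcal B_N$ for large $N$.

For a selection $\omega$, the mean response is $t+v+U_\omega$. Here $t=Z^T\beta_0$, $v=\tau Z^Th/\sqrt N$, and $U_\omega$ is $\alpha$ times the sum of the selected coordinates. Given $Z$, the variable $U_\omega/r$ is $C$-sub-Gaussian.

Let $U_\omega^\circ$ be $U_\omega$ clipped at $\pm r\log N$, and note that $r\log N\to0$. Replacing $U_\omega$ by $U^\circ_\omega$ changes the law of the sample by $o(1)$ in total variation. It changes each of the first $k$ conditional moments by $o(N^{-1})$. We make this replacement.

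Set
$$f_\tau(y\mid Z)=\mathbb E\big[p_{t+v+U_\omega^\circ}(y)\mid Z\big],$$
which does not depend on $\omega$. Let $Q_\tau$ be the law under which $X$ follows the design and $y\mid X$ has density $f_\tau(\cdot\mid Z)$. Lemma 1(c) and Jensen's inequality give, for each fixed $m$ and uniformly in $Z$,

$$\|f_\tau/p_t-1\|_{L^m(p_t)}=O(r),\qquad\|p_t/f_\tau\|_{L^m(p_t)}=O(1). \tag{6}$$

The likelihood ratio of one observation with respect to $Q_\tau$ is $L_\omega=p_{t+v+U_\omega^\circ}/f_\tau$. Under $Q_\tau$ we have $\mathbb E[L_\omega\mid Z,y]=1$. By the Cauchy–Schwarz inequality, Lemma 1(c) and (6),
$$\mathbb E(L_\omega-1)^2\le\mathbb E\Big[\big\|(p_{t+v+U_\omega^\circ}-f_\tau)/p_t\big\|_{L^4(p_t)}^2\,\|p_t/f_\tau\|_{L^2(p_t)}\Big]\le Cr^2.$$

Given $(Z,y)$, the variable $L_\omega$ is a symmetric function of $s_0$ independent, identically distributed variables. Hoeffding's inequality for symmetric kernels [14] says that two evaluations sharing $l$ arguments have covariance at most $l/s_0$ times the variance. So if $\omega$ and $\omega'$ share $l$ coordinates, then
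$$\mathbb EL_\omega L_{\omega'}\le1+Cr^2l/s_0=1+C\alpha^2l.$$

For independent selections, $l\sim\mathrm{Bin}(s_0,1/n_1)$. The $\chi^2$ divergence of the prior mixture from $Q_\tau^{\otimes N}$ is therefore at most
$$\mathbb Ee^{CN\alpha^2l}-1\le\big(1+n^{o(1)}/n_1\big)^{s_0}-1\to0.$$

The loss is bounded, and $a^T\beta=a^T\beta_0+\tau a^Th/\sqrt N$ on the support of the prior. So it suffices to bound the risk of estimating this quantity in the family $(Q_\tau^{\otimes N})$, over finite sets of $\tau$.

#### 5.2.3 Step 3: the limit experiment

By (5), the $j$th conditional cumulant of $U_\omega$ is $s_0\alpha^j\varkappa_j+\tau j!\phi_j(Z)/\sqrt N$ for $2\le j\le k$. These cumulants all tend to zero. The $j$th moment is the $j$th cumulant plus a linear combination of products of at least two cumulants. Consequently, passing from $0$ to $\tau$ changes $\mathbb E[(v+U_\omega^\circ)^j\mid Z]$ by

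- $\tau Z^Th/\sqrt N+o(N^{-1/2})$ for $j=1$;
- $\tau j!\phi_j(Z)/\sqrt N+o(N^{-1/2})$ for $2\le j\le k$.

Apply Lemma 1(c) with $l=k$, and recall that $r^{k+1}=o(N^{-1/2})$. In every $L^m(p_t)$, uniformly in $Z$, we obtain
$$\sqrt N\,\frac{f_\tau-f_0}{p_t}\to\tau\zeta,\qquad\zeta=(Z^Th)S_1(t,y)+\sum_{j=2}^k\phi_j(Z)S_j(t,y).$$
By (6), $w_\tau=\sqrt N(f_\tau/f_0-1)$ has the same limit.

Write $\sigma_\zeta^2=\mathbb E_{\beta_0}\zeta^2$, which is at least $h^T\mathcal I_k(\beta_0)h>0$. Under $Q_0$, the variables $w_\tau$ are centered, have bounded third absolute moments, and satisfy $\mathbb Ew_\tau w_{\tau'}\to\tau\tau'\sigma_\zeta^2$. Hence
$$\log\frac{dQ_\tau^{\otimes N}}{dQ_0^{\otimes N}}=\frac1{\sqrt N}\sum_{i=1}^Nw_\tau(Z_i,y_i)-\frac{\tau^2\sigma_\zeta^2}2+o_{\mathbb P}(1).$$

By Lyapunov's theorem, the experiments converge to the Gaussian shift $N(\tau,\sigma_\zeta^{-2})$. The local asymptotic minimax theorem [25, Chapters 8–9] bounds the limiting risk below by $\mathbb E\ell(\xi\,a^Th/\sigma_\zeta)$. Rational $\tau$ suffice, because risks in the Gaussian shift are continuous in $\tau$.

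Finally, take $h=\mathcal I_k(\beta_0)^{-1}a$, which lies in $\mathbb R^d$. Since $Z$ is bounded, we can let $\phi_j(Z)$ approach $(Z^Th)c_j(Z^T\beta_0)$ in $L^2$. Then $\sigma_\zeta^2\to h^T\mathcal I_k(\beta_0)h$, and so $(a^Th)^2/\sigma_\zeta^2\to a^T\mathcal I_k(\beta_0)^{-1}a$. ∎

### 5.3 Proofs of Theorem 3 and Corollary 1

We first convert short blocks of observations into vectors that are exactly Gaussian under the preliminary fit. The conversion is nearly linear in conditional mean, so it adds almost no bias under the true parameter. We then average these vectors. Put $\eta=1/\log N$.

**Lemma 3.** *Suppose that Assumptions 2 and 3 hold. For large $N$ there is an integer $M\le(\log N)^C$ with the following property. For every $b\in\mathbb R^n$, there is a Markov kernel from blocks $D=(X_i,y_i)_{i\le M}$ to vectors $G\in\mathbb R^n$ such that, when $D\sim P_b^{\otimes M}$, we have $G\sim\gamma$ and*
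$$(1+\eta)\,\mathbb E[G\mid D]=\frac1{\sqrt M}\sum_{i=1}^MV_b(X_i,y_i)+R(D),\qquad\mathbb ERR^T\preceq4N^{-2}I_n. \tag{7}$$

**Lemma 4.** *Let $G_1,\dots,G_B\in\mathbb R^n$ be independent and identically distributed, with mean $\mu$ and with density at most $1+\rho$ relative to $\gamma$. Then, for a universal constant $C$,*
$$\mathrm{TV}\Big(\mathcal L\Big(B^{-1/2}\sum_{l=1}^B(G_l-\mu)\Big),\gamma\Big)\le C\sqrt\rho.$$

Let $\hat\beta$ be the Lasso of Algorithm 1, with $N_0$ as in Theorem 1, rounded to a rational vector within distance $1/N$. Then (4) still holds. The rounding means that only countably many kernels are needed, so no question of measurability arises. Condition on a value $\hat\beta=b$ satisfying (4), and put $\theta=\beta^*-b$.

Form $B=\lfloor(N-N_0)/M\rfloor$ blocks from the remaining observations. Apply the kernel of Lemma 3 independently to each block, obtaining $G_1,\dots,G_B$. Define
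$$\bar\beta=b+\frac{1+\eta}{B\sqrt M}\,\mathcal I_k(b)^{-1/2}\sum_{l=1}^BG_l,\qquad\kappa_N=\frac{(1+\eta)^2N}{BM}.$$
We have $\kappa_N\to1$, and the claim about $\widehat\Omega$ follows from Lemma 2.

Let $z=(y-X^Tb)/\sqrt{g(X^Tb)}$ and
$$\mathcal A=\{|X^T\theta|\le r\log N,\ |z|\le\log N\}.$$
Then $\pi:=P_{\beta^*}(\mathcal A^c)\le Ce^{-c\log^2N}$. At a cost of $N\pi=o(1)$ in total variation, we may assume that the remaining observations have law $P=P_{\beta^*}(\cdot\mid\mathcal A)$.

By Lemma 1(c), $dP/dP_b\le e^{Cr\log^3N}/(1-\pi)$. Now $r$ is polynomially small in $N$, while $M$ is polylogarithmic. So a whole block has density at most $1+o(1)$ relative to $P_b^{\otimes M}$. Markov kernels preserve this bound. Each $G_l$ therefore has density at most $1+o(1)$ relative to $\gamma$.

Let $\mu=\mathbb E_PG_1$. The density bound and (7) give $\|\mathbb E_PR\|_2\le C/N$. Lemma 2 and the Cauchy–Schwarz inequality, applied in each direction, give $\|\mathbb E_PV_b-\mathbb E_{\beta^*}V_b\|_2\le C\sqrt\pi$. Using Lemma 2 again,
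$$\Big\|\frac{1+\eta}{\sqrt M}\,\mu-\mathcal I_k(b)^{1/2}\theta\Big\|_2\le C\big(r^{k+1}+\sqrt\pi+N^{-1}\big)=o(N^{-1/2}).$$
It follows that
$$\sqrt N\,\widehat\Omega^{-1/2}(\bar\beta-\beta^*)=B^{-1/2}\sum_{l=1}^B(G_l-\mu)+e_N,$$
where $e_N$ is nonrandom given $b$ and $\|e_N\|_2=o(1)$. A shift by $e_N$ moves $\gamma$ by at most $\|e_N\|_2$ in total variation. Lemma 4 now proves Theorem 3, since all bounds are uniform in $b$ and $\beta^*$.

For the corollary, Lemma 2 provides $\kappa_N'\to1$ such that $\widehat\Omega\preceq\kappa_N'\mathcal I_k(\beta_0)^{-1}$ whenever $\beta^*\in\mathcal B_N$ and (4) holds. When this matrix inequality holds, obtain $T$ by adding to $\bar\beta$ conditionally independent centered Gaussian noise with covariance $(\kappa_N'\mathcal I_k(\beta_0)^{-1}-\widehat\Omega)/N$. Otherwise set $T=\bar\beta$.

If $g\equiv\sigma^2$, then $\mathcal I_k\equiv\Sigma_x/\sigma^2$ for every $k$. Choose $k$ with $1/(k+1)<\delta$ and take $T=\bar\beta$. ∎

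### 5.4 Proof of Theorem 4

Put $r=N^{-1/4-\delta}$ and $\theta=\beta-\beta_0$. Apply Lemma 3 with $k=1$ and $b=\beta_0$. Set $B=\lceil N/M\rceil$ and $\kappa_N''=N/((1+\eta)^2BM)$.

By sufficiency of the sample mean, the Gaussian observation can be converted into $B$ independent vectors with law $N(\mu,I_n)$, where
$$\mu=(1+\eta)\sqrt M\,\mathcal I_1(\beta_0)^{1/2}\theta.$$
From each vector, draw a block using the conditional law of $D$ given $G$ in Lemma 3. Relative to $P_{\beta_0}^{\otimes M}$, this block has density
$$f=\mathbb E\big[e^{\mu^TG-\|\mu\|_2^2/2}\mid D\big].$$

All function norms below are taken under $P_{\beta_0}^{\otimes M}$. Let $\Xi=\sum_{i\le M}(X_i^T\theta)S_1(X_i^T\beta_0,y_i)$. Since $\|\mu\|_2\le C\sqrt Mr\to0$, expanding the exponential and using (7) gives
$$\|f-1-\Xi\|_{L^2}\le CMr^2,\qquad\|f-1\|_{L^4}\le C\sqrt Mr.$$
The inequality $|\sqrt x-1-(x-1)/2|\le(x-1)^2/2$ then yields

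$$\|\sqrt f-1-\Xi/2\|_{L^2}\le CMr^2. \tag{8}$$

The square root of the true block density is $\prod_i(1+w_i)$, where $w_i=\sqrt{dP_\beta/dP_{\beta_0}}(X_i,y_i)-1$. For small $v$, Lemma 1(c) and the same inequality give
$$\|\sqrt{p_{t+v}/p_t}-1-vS_1/2\|_{L^2(p_t)}\le Cv^2.$$
For all other $v$, this bound follows from the triangle inequality. Hence $\|\sum_iw_i-\Xi/2\|_{L^2}\le CMr^2$, $\|w_i\|_{L^2}\le Cr$ and $|\mathbb Ew_i|\le Cr^2$.

Next, write
$$\prod_i(1+w_i)-1-\sum_iw_i=\sum_iw_i\Big(\prod_{l<i}(1+w_l)-1\Big).$$
Each factor in large parentheses has norm at most $C\sqrt Mr$, by subadditivity of squared Hellinger distance. Split $w_i$ into its mean and its centered part. The centered parts give orthogonal terms, so the whole sum has norm at most $CMr^2$.

Thus (8) also holds for the true density. Over $B$ blocks, the squared Hellinger distance between the simulated and true laws is at most $CBM^2r^4\le CNMr^4\to0$. Discarding the extra observations completes the proof. ∎

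## References

[1] D. Baby, A. Das, D. Nagaraj, and P. Netrapalli. Near optimal heteroscedastic regression with symbiotic learning. *Conference on Learning Theory*, 2023.

[2] P. Bellec and C.-H. Zhang. De-biasing the Lasso with degrees-of-freedom adjustment. *Bernoulli*, 28, 2022.

[3] A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 8, 1946.

[4] S. Bobkov, G. Chistyakov, and F. Götze. Rényi divergence and the central limit theorem. *Annals of Probability*, 47, 2019.

[5] S. Bonhomme, K. Jochmans, and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem. Preprint, 2024.

[6] L. Brown and M. Low. Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics*, 24, 1996.

[7] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214, 2000.

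[8] T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 45, 2017.

[9] R. Carroll and D. Ruppert. A comparison between maximum likelihood and generalized least squares in a heteroscedastic linear model. *Journal of the American Statistical Association*, 77, 1982.

[10] V. Chernozhukov, D. Chetverikov, and K. Kato. Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 45, 2017.

[11] S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

[12] R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48, 2020.

[13] I. Grama and M. Nussbaum. Asymptotic equivalence for nonparametric generalized linear models. *Probability Theory and Related Fields*, 111, 1998.

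[14] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

[15] D. Hua, A. Song, and S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.

[16] Y. Ingster, A. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4, 2010.

[17] J. Janková and S. van de Geer. Semiparametric efficiency bounds for high-dimensional models. *Annals of Statistics*, 46, 2018.

[18] A. Javanmard and A. Montanari. Debiasing the Lasso: optimal sample size for Gaussian designs. *Annals of Statistics*, 46, 2018.

[19] M. Jirak, A. Meister, and A. Rohde. Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274, 2026.

[20] J. Jobson and W. Fuller. Least squares estimation when the covariance matrix and parameter vector are functionally related. *Journal of the American Statistical Association*, 75, 1980.

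[21] L. Mackey, V. Syrgkanis, and I. Zadik. Orthogonal machine learning: power and limitations. *International Conference on Machine Learning*, 2018.

[22] M. Ndaoud and A. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory*, 66, 2020.

[23] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.

[24] S. van de Geer, P. Bühlmann, Y. Ritov, and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics*, 42, 2014.

[25] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[26] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

[27] D. Wang and P.-L. Loh. Robust estimation in high-dimensional sparse heteroscedastic linear models. Manuscript, 2020.

[28] R. Waterman and B. Lindsay. Projected score methods for approximating conditional scores. *Biometrika*, 83, 1996.

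[29] C.-H. Zhang and S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B*, 76, 2014.

[30] A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.

## A Proofs of supporting results

### A.1 Proof of Lemma 1

(a) Define the polynomial
$$q_j(x)=\partial_v^j\exp\big(vx+\tfrac12(g(t+v)-g(t))x^2\big)\big|_{v=0}.$$
Differentiating the characteristic function of $p_t$ shows that $\partial_t^jp_t=q_j(-\partial_y)p_t$. So $S_j$ is obtained from $q_j$ by replacing $x^l$ with $g(t)^{-l/2}\mathrm{He}_l(z)$, where $\mathrm{He}_l$ is the monic Hermite polynomial. The polynomial $q_j$ has degree at most $2j$, and its coefficient of $x^{2j}$ is $(g'(t)/2)^j$. This proves (a).

(b) The Gram matrix of $S_1,\dots,S_k$ is a smooth function of the vector $(g(t),\dots,g^{(k)}(t))$. This vector is Lipschitz in $t$, and its range has compact closure. It suffices to show that the Gram matrix is nonsingular on that closure. For $k=1$ this is clear, so let $k\ge2$.

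If $g'\ne0$, the scores have distinct degrees by (a). If $g'=0$, then $q_j$ has degree at most $j$. Its coefficient of $x^j$ is $\partial_u^je^{u+g''u^2/4}|_{u=0}$, which is positive when $g''\ge0$. The degrees are again distinct.

It remains to exclude points of the closure with $g'=0$ and $g''<0$. Such a point would give a sequence $t_l$ with $g'(t_l)\to0$ and $g''(t_l)\le-c$. Since $g'''$ is bounded, we would have $g(t_l\pm\epsilon)<g(t_l)$ for a small fixed $\epsilon$ and large $l$. This contradicts quasi-convexity.

(c) By (a), $|S_j(t+v,y)|\le C(1+|z|)^{2j}$ for $|v|\le1$. Integrating $\partial_v\log p_{t+v}=S_1(t+v,\cdot)$ gives the first bound. For $v_m$ small enough, it follows that $p_t/p_{t+v}$ and
$$\partial_v^{l+1}p_{t+v}/p_t=S_{l+1}(t+v,\cdot)\,p_{t+v}/p_t$$
are bounded in $L^m(p_t)$ over $|v|\le v_m$. Taylor's formula finishes the proof. ∎

### A.2 Proof of Proposition 1

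We have
$$q_1=x+\tfrac12g'x^2,\qquad q_2=(1+\tfrac12g'')x^2+g'x^3+\tfrac14g'^2x^4.$$
The functions $g^{-l/2}\mathrm{He}_l(z)$ are orthogonal in $L^2(p_t)$, with squared norms $l!/g^l$. Thus
$$\|S_1\|^2=\frac1g+\frac{g'^2}{2g^2},\qquad\langle S_1,S_2\rangle=\frac{g'(2+g'')}{2g^2},\qquad\|S_2\|^2=\frac{(2+g'')^2+w}{2g^2}.$$
This gives the formulas for $J_1$ and $J_2$. The sequence $J_k$ is nonincreasing because the spans are nested.

Differentiating the mean of $p_t$ shows that $\langle y-t,S_j\rangle$ equals one for $j=1$ and zero for $j\ge2$. So $\langle y-t,\psi_k\rangle=1$, and the Cauchy–Schwarz inequality gives $gJ_k\ge1$. Equality requires $\psi_k$ to have degree one. If $g'(t)\ne0$, its degree is even by Lemma 1(a). This proves (a) and (b).

For (c), suppose that $J_l(t)=J_k(t)$ for all $l>k$. Then $\psi_k$ is orthogonal to every $S_l$ with $l\ge2$. The analytic function
$$v\mapsto\int\psi_k(t,y)p_{t+v}(y)\,dy-J_k(t)v$$
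then has all derivatives zero at the origin, so it vanishes. It equals $Q(v,g(t+v))$ for a polynomial $Q$. This polynomial is nonzero, because $Q(v,0)=\psi_k(t,t+v)-J_k(t)v$ has degree at least two. Hence $g$ is algebraic, a contradiction. ∎

### A.3 Proof of Lemma 2

For $l\in\{1,2,4\}$, let $F_l(v)=\int\psi_k(t,y)^lp_{t+v}(y)\,dy$. By Lemma 1, this is a polynomial in $(v,g(t+v))$ with bounded degree and coefficients.

We have $F_1^{(j)}(0)=\langle\psi_k,S_j\rangle$. This equals $J_k(t)$ for $j=1$, and it is zero for $j=0,2,\dots,k$. Also $F_2(0)=J_k(t)$. Taylor's formula gives
$$|F_1(v)-J_k(t)v|\le C|v|^{k+1}(1+|v|)^C,\qquad|F_2(v)-J_k(t)|\le C|v|(1+|v|)^C,$$
and $F_4(v)\le C(1+|v|)^C$.

Substitute $t=X^Tb$ and $v=X^T(\beta-b)$. Multiply the bound involving $F_l$ by $|u^T\mathcal I_k(b)^{-1/2}X|^l$, where $u$ is a unit vector. Hölder's inequality and the sub-Gaussian moment bounds give the three claims about $V_b$.

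Finally, since $J_k$ is Lipschitz,
$$|u^T(\mathcal I_k(b)-\mathcal I_k(\beta))u|\le C\,\mathbb E\big[|X^T(\beta-b)|(u^TX)^2\big]\le Cr.\qquad∎$$

### A.4 Proof of Lemma 3

Work under $P_b$. Then $z=(y-X^Tb)/\sqrt{g(X^Tb)}$ is standard normal, and $V_b$ is centered with covariance $I_n$.

Let $V$ be $V_b1\{|z|\le\log N\}$ minus its mean, so that $\operatorname{Cov}V\preceq I_n$. On $\{|z|\le\log N\}$ we have $|\psi_k|\le C(\log N)^{2k}$. Hence $V$ is $K$-sub-Gaussian with $K=C(\log N)^{2k}$. Apply Lemma 5 below to $V$, with $\eta=1/\log N$ and $\epsilon=1/N$. This gives $M\le(\log N)^C$.

The vector $V_b-V$ is centered. By the fourth moment bound in Lemma 2, its covariance has operator norm at most $C\,\mathbb P(|z|>\log N)^{1/2}=o(N^{-2})$. The same holds for its normalized sum over a block. Adding this error to the one in Lemma 5 gives (7). ∎

### A.5 Proof of Lemma 4

We may assume that $\rho$ is smaller than a universal constant. Let $f$ be the density of $G_1$ relative to $\gamma$. Then $\|\mu\|_2^2\le\|f-1\|_{L^2(\gamma)}^2\le\rho$.

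Write the density of $G_1-\mu$ relative to $\gamma$ as $1+h$, and put $\chi=\|h\|_{L^2(\gamma)}$. Then
$$1+\chi^2=\int f(x)^2e^{-\mu^Tx+\|\mu\|_2^2/2}\,d\gamma(x)\le(1+\rho)^2e^\rho,$$
so $\chi\le C\sqrt\rho$. The function $h$ is orthogonal to all affine functions.

Let $Y_1,\dots,Y_B$ be independent with law $\gamma$, and let $\bar Y=B^{-1/2}\sum_lY_l$. Relative to $\gamma$, the normalized sum in the lemma has density
$$\mathbb E\Big[\prod_l(1+h(Y_l))\,\Big|\,\bar Y\Big]=1+\sum_{A\ne\emptyset}\mathbb E[h_A\mid\bar Y],\qquad h_A=\prod_{l\in A}h(Y_l).$$

Suppose that $|A|=j$. Then $h_A$ has norm $\chi^j$. It is orthogonal to every monomial of degree less than $2j$, since such a monomial has degree at most one in some $Y_l$ with $l\in A$. Let $\bar Y_A=j^{-1/2}\sum_{l\in A}Y_l$. The Hermite expansion of $\mathbb E[h_A\mid\bar Y_A]$ therefore starts at degree $2j$ or higher.

We have $\mathbb E[h_A\mid\bar Y]=\mathbb E[\mathbb E[h_A\mid\bar Y_A]\mid\bar Y]$. The vectors $\bar Y_A$ and $\bar Y$ have cross-covariance $\sqrt{j/B}\,I_n$. So the outer conditional expectation multiplies the Hermite component of degree $i$ by $(j/B)^{i/2}$. This gives
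$$\|\mathbb E[h_A\mid\bar Y]\|_{L^2}\le(j/B)^j\chi^j.$$
The $L^2(\gamma)$ distance between the density and $1$ is thus at most
$$\sum_{j=1}^B\binom Bj\Big(\frac jB\Big)^j\chi^j\le\sum_{j\ge1}(e\chi)^j\le C\sqrt\rho.$$
This bounds the total variation distance. ∎

## B A Gaussian coupling for sub-Gaussian sums

Write $U\le_{cx}U'$ if $\mathbb EF(U)\le\mathbb EF(U')$ for every convex function $F$. In this appendix $G\sim\gamma$, and all constants are universal. We use four known results.

1. **van Handel [26, Theorem 1.1].** There is $c_0\ge1$ such that every $K$-sub-Gaussian vector $U$ satisfies $U\le_{cx}c_0KG$.
2. **Strassen [23].** If $U$ and $U'$ are integrable and $U\le_{cx}U'$, they can be coupled so that $\mathbb E[U'\mid U]=U$.
3. **Hua, Song and Tudose [15, Proposition 3.3].** Suppose that $U$ is finitely supported and $U\le_{cx}\frac12LG$. Then $U$ can be coupled with $Y\sim N(0,L^2I_n)$ so that $\mathbb E[Y\mid U]=U$ and each conditional law of $Y$ given $U$ has a log-concave density relative to $N(0,L^2I_n)$.
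4. **Caffarelli [7].** A probability measure with a log-concave density relative to $N(0,L^2I_n)$ is the image of $\gamma$ under an $L$-Lipschitz map.

**Lemma 5.** *Let $K\ge1$ and $\eta,\epsilon\in(0,1/2)$. There is an integer*
$$M\le C(K/\eta)^{10}\log^2\!\big(K/(\eta\epsilon)\big)$$
*with the following property, in every dimension $n$. Let $V_1,\dots,V_M$ be independent copies of a $K$-sub-Gaussian vector $V$ with covariance $\Lambda\preceq I_n$. They can be coupled with $G\sim\gamma$ so that*
$$R=(1+\eta)\,\mathbb E[G\mid V_1,\dots,V_M]-M^{-1/2}\sum_{i=1}^MV_i$$
*satisfies $\mathbb ERR^T\preceq\epsilon^2I_n$.*

*Proof.* Replace $V$ by its conditional expectation given a finite partition, chosen so that the $L^2$ error is at most $\epsilon/2$. This preserves the hypotheses and changes the normalized sum by at most $\epsilon/2$ in $L^2$. It therefore suffices to treat finitely supported $V$, with $\epsilon/2$ in place of $\epsilon$. The positive integers $m,j,q$ are chosen at the end.

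*Step 1: completing one vector to a Gaussian.* Let $L=2c_0K$, and let $W$ be a standard Brownian motion in $\mathbb R^n$ independent of $V$. By results 1, 3 and 4, there are $L$-Lipschitz maps $F_v$ with $\mathbb EF_v(W_1)=v$ and $F_V(W_1)\sim N(0,L^2I_n)$. As in [15], Itô's formula gives
$$F_V(W_1)=V+\int_0^1\Gamma_t\,dW_t,\qquad\|\Gamma_t\|_{op}\le L.$$
Here $\Gamma_t$ is the Jacobian at $W_t$ of the convolution of $F_V$ with $N(0,(1-t)I_n)$. Comparing covariances gives $\int_0^1\mathbb E\Gamma_t\Gamma_t^T\,dt=L^2I_n-\Lambda$.

*Step 2: making the completion independent of a block.* Take $m$ independent copies of this construction. From now on, $W$ is the stacked Brownian motion in $\mathbb R^{mn}$ and $\Gamma_t=[\Gamma_t^1,\dots,\Gamma_t^m]$. Thus
$$Y:=\sum_{i\le m}V_i+\int_0^1\Gamma_t\,dW_t\sim N(0,mL^2I_n).$$
Put $A_t=\Gamma_t\Gamma_t^T$, $\bar A_t=\mathbb EA_t$ and $\bar\Gamma_t=[\bar A_t^{1/2},0,\dots,0]$.

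The matrix $A_t-\bar A_t$ is a sum of $m$ independent centered symmetric matrices, each of norm at most $L^2$. Expand its $2j$th power. A product in which some index appears exactly once has mean zero. The remaining products use at most $j$ distinct indices, so there are at most $m^jj^{2j}$ of them. Hence
$$\|\mathbb E(A_t-\bar A_t)^{2j}\|_{op}\le(jL^2\sqrt m)^{2j}.$$
Let $\Delta=ejL^2\sqrt m$, and let $\Pi_t$ be the spectral projection of $A_t-\bar A_t$ on $[-\Delta,\Delta]$. Since $I_n-\Pi_t\preceq(A_t-\bar A_t)^{2j}/\Delta^{2j}$, we have

$$\mathbb E(I_n-\Pi_t)\preceq e^{-2j}I_n,\qquad\|\Pi_tA_t\Pi_t-\Pi_t\bar A_t\Pi_t\|_{op}\le\Delta. \tag{9}$$

Positive semidefinite matrices satisfy $\|P^{1/2}-Q^{1/2}\|_{op}\le\|P-Q\|_{op}^{1/2}$. Apply this to the polar decompositions of $\Pi_t\Gamma_t$ and $\Pi_t\bar\Gamma_t$. We obtain an orthogonal $mn\times mn$ matrix $O_t$, which can be chosen as a measurable function of $(t,\Gamma_t)$, such that
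$$\|\Pi_t(\bar\Gamma_tO_t-\Gamma_t)\|_{op}\le\sqrt\Delta.$$

By Lévy's characterization, $\int O_t\,dW_t$ is a Brownian motion in a filtration that contains $V_1,\dots,V_m$ at time zero. So $Y'=\int_0^1\bar\Gamma_tO_t\,dW_t$ is independent of these vectors and has law $N(0,m(L^2I_n-\Lambda))$. Moreover,
$$Y'+\sum_{i\le m}V_i=Y+E+E',$$
where
$$E=\int_0^1\Pi_t(\bar\Gamma_tO_t-\Gamma_t)\,dW_t,\qquad E'=\int_0^1(I_n-\Pi_t)(\bar\Gamma_tO_t-\Gamma_t)\,dW_t.$$
The integrand of $E$ has norm at most $\sqrt\Delta$. For $E'$, use the Itô isometry, (9) and the bound $\|\bar\Gamma_tO_t-\Gamma_t\|_{op}\le2L\sqrt m$. We conclude that

$$E\text{ is }\sqrt\Delta\text{-sub-Gaussian},\qquad\mathbb EE'E'^T\preceq4mL^2e^{-2j}I_n. \tag{10}$$

*Step 3: reusing the Gaussian vector.* Add an independent Gaussian vector to both $Y'$ and $Y$. For any covariance matrix $\Sigma\succeq mL^2I_n$, this gives a coupling
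$$Z+\sum_{i\le m}V_i=Z^++E+E'.$$
Here $Z\sim N(0,\Sigma)$ is independent of the block, $Z^+\sim N(0,\Sigma+m\Lambda)$, and (10) holds.

Let $M=qm$, and split $V_1,\dots,V_M$ into $q$ blocks. Start with an independent vector $Z_0\sim N(0,mL^2I_n)$. For $l=1,\dots,q$, draw $(Z_l,E_l,E_l')$ from its conditional law in this coupling, given $Z_{l-1}$ and block $l$. This is valid because $Z_{l-1}$ is Gaussian and independent of block $l$. Summing the $q$ identities gives
$$U:=\frac1{\sqrt M}\Big(\sum_{i\le M}V_i-\sum_{l\le q}E_l'\Big)=\frac{Z_q}{\sqrt M}+\frac{\sum_{l\le q}E_l-Z_0}{\sqrt M}.$$

The first term on the right is Gaussian with covariance at most $(1+L^2/q)I_n$. By Hölder's inequality, sub-Gaussian parameters are subadditive under any dependence. So the second term is sub-Gaussian with parameter $\sqrt{q\Delta/m}+L/\sqrt q$.

*Step 4: convex order.* If $U_1\le_{cx}a_1G$ and $U_2\le_{cx}a_2G$, then $U_1+U_2\le_{cx}(a_1+a_2)G$ under any dependence. To see this, write $U_1+U_2$ as a convex combination of the vectors $(a_1+a_2)U_i/a_i$. Result 1 therefore gives
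$$U\le_{cx}\Big(\sqrt{1+L^2/q}+c_0\sqrt{q\Delta/m}+c_0L/\sqrt q\Big)G.$$

Choose, in this order and with large enough universal constants,
$$q=\lceil C_1(K/\eta)^2\rceil,\qquad j=\lceil C_2\log(K/(\eta\epsilon))\rceil,\qquad m=\lceil C_3j^2(K/\eta)^8\rceil.$$
Then $U\le_{cx}(1+\eta)G$, and $M$ satisfies the stated bound. By (10), for every unit vector $u$,
$$\Big\|M^{-1/2}\sum_{l\le q}u^TE_l'\Big\|_{L^2}\le2L\sqrt q\,e^{-j}\le\epsilon/2.$$

By result 2, we can draw $G\sim\gamma$ given $U$, conditionally independently of everything else, so that $(1+\eta)\mathbb E[G\mid U]=U$. Then
$$R=-M^{-1/2}\,\mathbb E\Big[\sum_{l\le q}E_l'\,\Big|\,V_1,\dots,V_M\Big].$$
Conditional Jensen's inequality completes the proof. ∎
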